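# The High-Accuracy Spectrum of Gaussian Verification

Claude

*Autonomous unpublished manuscript*

## Abstract

How does the cost of verifying a predictor grow with dimension when the accuracy is polynomially small? We work in Chen's model, with standard Gaussian features, rules on a fixed number of projections, and constant confidence. Completeness holds under Massart noise, and soundness holds for arbitrary labels. Chen proved that at sufficiently small *fixed* accuracy $\varepsilon$, the private sample cost is $O(1)$, $\Theta(\sqrt d)$, or $\Theta(d)$. We show that this trichotomy cannot be made uniform in accuracy.

Fix a noise allowance in $(0,1/2)$ and a rule family with polynomial covering numbers and a Hölder rotation modulus. If its cost is $\widetilde\Theta(d^\alpha/\varepsilon)$ for all $\varepsilon$ below some inverse power of $d$, then
$$\alpha\in\{0,\tfrac14\}\cup[\tfrac12,\tfrac34]\cup\{1\}.$$
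Every number in this set occurs for a rank-one family at a suitable noise allowance. For a given family, the new exponents occur at no more than two allowances. Homogeneous halfspaces have two: at their critical noise rates, they cost $\widetilde\Theta(d^{1/4}/\varepsilon)$ and $\widetilde\Theta(d^{3/4}/\varepsilon)$ for small $\varepsilon\le d^{-3/8}$.

These results follow from one minimum-energy program. For every totally bounded family, it determines the joint dimension–accuracy cost up to a dimension-free entropy factor and a constant rescaling of $\varepsilon$. The lower bounds hold against interactive, improper verifiers. No running-time bound is claimed.

## 1 Introduction

A verifier receives a predictor from an untrusted prover and must rule out every competitor that is better by $\varepsilon$. Chen [Che26] classified how many private examples this takes for Gaussian projection rules. That classification fixes $\varepsilon$ before the dimension grows. We determine how far it extends when $\varepsilon$ shrinks with $d$.

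Halfspaces show why the order matters. At their first critical noise rate, a competitor at a small angle $\theta$ can almost tie the proposal without changing the proposal's conditional error rate. Extra errors of mass about $\varepsilon$ then make the competitor win. Counting those errors takes about $\theta/\varepsilon^2$ examples, while detecting their transverse mean takes about $\sqrt d/\theta$. At $\theta=\varepsilon d^{1/4}$ both tests cost $d^{1/4}/\varepsilon$. We prove that at high accuracy no protocol does better.

### 1.1 An exact spectrum and its consequences

Let $m^*(d,\varepsilon)$ be the optimal private sample count at failure probability $1/4$. A family is *regular* if it has polynomial covering numbers and a Hölder rotation modulus (Section 2). Tildes hide fixed powers of $\log(2/\varepsilon)$.

**Theorem 1.1 (Exponent spectrum).** *Fix a regular family and a Massart allowance $0<\eta<1/2$. Suppose that, for some $B>0$,*
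$$m^*(d,\varepsilon)=\widetilde\Theta(d^\alpha/\varepsilon)\qquad\text{for all large }d\text{ and all }\varepsilon\le d^{-B}.\tag{1.1}$$
*Then $\alpha\in\{0,1/4\}\cup[1/2,3/4]\cup\{1\}$. Conversely, each such $\alpha$ satisfies (1.1) for some regular rank-one family and some fixed $\eta$.*

When (1.1) holds, we call $\alpha$ the *high-accuracy exponent*. We do not assert that every family has one.

**Halfspaces have five phases.** Let $\eta_c<\eta_\dagger$ be the two halfspace thresholds of [Che26]. As the noise increases through them, the exponent takes the values $0,1/4,1/2,3/4,1$ (Theorem 4.1). The inverse-linear upper bounds in [Che26] exclude both thresholds. We show that these exclusions are necessary, and we find the rate at which the constants diverge.

**The best uniform form of the trichotomy.** Chen's classification uses two conditional programs $J_0,J_1$, recalled in Section 2. For regular families we obtain the last column below.

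| Condition on all comparisons | Fixed accuracy [Che26] | All accuracies |
|---|---|---|
| $J_0\le0$ | $O(1)$ | $\widetilde O(\min\{\varepsilon^{-2},\ d^{1/2}/\varepsilon\})$ |
| $J_1\le0$ | $O(\sqrt d)$ | $\widetilde O(\min\{\sqrt d\,\varepsilon^{-2},\ d^{3/4}/\varepsilon\})$ |
| none | $O(d)$ | $\widetilde O(d/\varepsilon)$ |

The exponents $1/2$, $3/4$, and $1$ are attained in their respective rows. In particular, a family can be dimension independent at every fixed accuracy and still require $\Omega(\sqrt d/\varepsilon)$ examples once $\varepsilon\le1/d$.

**One program gives both bounds.** Theorem 3.1 assigns an energy to each way of hiding an improvement. A minimizer supplies both the hard labels and the statistics that the verifier tests. The honest prover is sample-only. For regular families it uses polynomially many examples, a count that we have not optimized.

### 1.2 Relation to prior work

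PAC verification was introduced in [GRSY21]. The closest quantitative results are the following.

| Work | Setting | Verifier cost |
|---|---|---|
| [MS26] | Distribution-free, VC dimension $v$ | $\Omega(\sqrt v/\varepsilon^2)$ |
| [BDFP26] | Honest prover knows the law | Reductions to and from identity testing in fooling distance |
| [Che26] | Gaussian features, Massart completeness | Trichotomy at fixed accuracy; joint rates for particular classes |
| This work | Same as [Che26] | Joint rate for every regular family up to one logarithm; all possible exponents in (1.1) |

The halfspace rates for $\eta<\eta_c$ and for $\eta_c<\eta<\eta_\dagger$ are due to [Che26]. We also use that paper's bounded duals, random-frame estimates, and halfspace integrals. Our testing reduction follows its Lemma F.12, which builds on the prover simulation of [MS26]. Polynomial and quasipolynomial certification under Massart noise, without a prover, is studied in [GKSV26, DIKL26].

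Deriving a test from a least favorable alternative is a classical method [IS03, GJN15]. The mean-norm statistic appears in halfspace testing [BBBY12]. Topping Massart noise up to constant noise is a folklore idea. We carry it out from samples by the potential argument for regularity and multiaccuracy [TTV09, HKRR18].

Intermediate exponents also arise in tolerant testing when the tolerance varies with dimension [CJKL22, KMWB25]. An $\Omega(d^{2/3})$ bound is known for sample-based halfspace testing with uncertain covariance [CFHS26]. In our examples the marginal is exactly standard Gaussian, and the family and noise allowance depend on neither $d$ nor $\varepsilon$.

## 2 Model and Preliminaries

Let $\mathcal F$ be a nonempty family of Borel rules $\mathbb R^k\to\{-1,1\}$. We assume it is totally bounded: for each $s>0$ it contains a finite $s$-net $\mathcal F[s]$ in Gaussian disagreement. The class consists of the maps $x\mapsto f(V^\top x)$ with $f\in\mathcal F$ and $V^\top V=I_k$. Throughout, $X\sim N(0,I_d)$, $d\ge2k$, $0<\eta<1/2$, and $a=1-2\eta$.

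An output is *correct* if its risk is within $\varepsilon$ of the infimum over the class.

- **Soundness.** For every label law and every prover, an incorrect output has probability at most $1/4$. Rejection is allowed.
- **Completeness.** Suppose $\mathbb P(Y\ne h_*(X)\mid X)\le\eta$ for some $h_*$ in the class. Then an honest prover with independent examples obtains a correct output with probability at least $3/4$.

Implicit constants may depend on $\mathcal F$ and $\eta$.

**Comparisons.** A *comparison* is a triple $(f,g,A)$, with anchor $f\in\mathcal F$, competitor $g\in\mathcal F$, and a $k\times k$ contraction $A$. Put $B_A=(I-A^\top A)^{1/2}$. For independent $U,G\sim N(0,I_k)$, define
$$D=\mathbf 1\{f(U)\ne g(A^\top U+B_AG)\},\qquad q(U)=\mathbb E[D\mid U],\qquad \Delta=\mathbb ED.$$
On the slice $U=u$, let $M_0(u)=\min\{\eta,q(u)\}$ be the maximum of $\mathbb E[e(G)D]$ over $0\le e\le1$ with $\mathbb Ee=\eta$. Let $M_1(u)$ be the maximum under the further constraint $\mathbb E[Ge]=0$. Set
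$$J_j=2\mathbb EM_j(U)-\Delta,\qquad \Lambda=\mathbb P\{M_1(U)<M_0(U)\}.$$
Thus $J_1\le J_0\le2\eta-\Delta$. For $\eta<\eta'<1/2$,
$$\frac{\eta'-\eta}{1-\eta}\,(\Delta-J_j(\eta))\le J_j(\eta')-J_j(\eta)\le\frac{2(\eta'-\eta)}{\eta'}\,\Delta.\tag{2.1}$$
The left inequality comes from mixing a feasible $e$ with the constant $1$. The right one comes from multiplying a feasible $e$ by $\eta/\eta'$.

**Imported facts.** We use the following results of [Che26].

**(P1)** (Lemma A.6 and the proof of Theorem A.5.) There is a nondecreasing modulus $\omega$, tending to zero at zero, such that in every dimension
$$\mathbb P(f(V^\top X)\ne g(W^\top X))\le\mathbb P(f(G)\ne g(G))+\omega(\|V-W\|_F).$$
Choose $r_\varepsilon\in(0,1]$ with $\omega(r_\varepsilon)\le\varepsilon/4$, and put
$$L(\varepsilon)=1+\log(|\mathcal F[\varepsilon/4]|/r_\varepsilon).$$
We call $\mathcal F$ *regular* if these choices can be made with $L(\varepsilon)=O(\log(2/\varepsilon))$. Halfspaces are regular. Under Massart noise, empirical minimization over a finite net finds, with probability $15/16$, a member of the class within disagreement $s$ of $h_*$. Its sample size is finite, and is polynomial in $d/s$ for regular families.

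**(P2)** (Lemma A.2 and Section A.3.) On each slice $M_1$ is attained, and
$$M_1=\eta\gamma_0+\mathbb E_G(D-\gamma_0-\gamma_1\cdot G)_+$$
for some $0\le\gamma_0\le1$ and $\|\gamma_1\|\le4$. Both programs have measurable values and jointly measurable near-optimal solutions. Each $J_j$ is continuous in $A$, and replacing $D$ by $D'$ changes it by at most $3\mathbb E|D-D'|$.

**(P3)** (Section A.5.) Consider iid vectors in $\mathbb R^n$ with covariance at most $vI$. Then $O((1+v\sqrt n/\tau^2)\log(1/\delta))$ observations distinguish mean norm at most $\tau/4$ from mean norm above $\tau$, with error $\delta\le1/4$.

**(P4)** (Lemmas B.3 and B.4.) Let $G,G'$ be jointly standard Gaussian vectors whose cross-covariance has operator norm $r$. If $\psi$ is orthogonal to all polynomials of degree below $i$, then $|\mathbb E\psi(G)\psi(G')|\le r^i\|\psi\|_2^2$. Independent uniform $k$-frames $W,W'$ in $\mathbb R^n$ satisfy
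$$\mathbb E\exp(t\|W^\top W'\|_F^2)\le(1-2tk^2/n)^{-1/2}\qquad(0\le 2tk^2<n).$$

We write $\varphi,\Phi,\overline\Phi$ for the standard Gaussian density, distribution function, and upper tail.

## 3 The Minimum-Energy Characterization

The programs $J_0,J_1$ require moments to vanish exactly. At high accuracy, the hardest alternatives can violate those constraints slightly. We therefore charge for each violation according to how easily it can be detected.

An *allocation* for a comparison is a measurable function $e(U,G)\in[0,1]$. Put $b=e-\eta$, $b_0=\mathbb E[b\mid U]$, and $b_1=\mathbb E[Gb\mid U]$. Its *gain* and *energy* are
$$\Gamma(e)=\mathbb E[(2e-1)D],\qquad \mathcal E_d(e)=\|b_0\|_2^2+\frac{\|b_1\|_2^2}{\sqrt d}+\frac{\|b\|_2^2}{d}\le3.$$
Taking the supremum over all comparisons and allocations, define
$$N(d,\varepsilon)=\sup\{1/\mathcal E_d(e):\Gamma(e)\ge\varepsilon\},\qquad\sup\emptyset=0.$$

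**Theorem 3.1 (Joint characterization).** *For every totally bounded family of rank $k$, every $0<\eta<1/2$, every $d\ge2k$, and every $0<\varepsilon<1$,*
$$\frac{\eta(1-\eta)}{8k^2}\,N(d,2\varepsilon/a)\le m^*(d,\varepsilon)\le C_k\,L(\varepsilon)\,N(d,\varepsilon/2).$$
*The lower bound holds for interactive and improper verifiers. The upper bound is attained by a proper one-message protocol with a sample-only honest prover. For regular families that prover uses $\mathrm{poly}(d/\varepsilon)$ examples.*

### 3.1 Estimating the program

Constants in this subsection depend only on $\eta$, uniformly on compact subsets of $(0,1/2)$.

**Lemma 3.2 (Inactive slices).** *If $q(u)\le\eta/2$ or $q(u)\ge3/4$, then $M_1(u)=M_0(u)$. In particular, $\Lambda\le2\Delta/\eta$.*

*Proof.* Let $D_u$ be the disagreement set on the slice. In the first case, $\Sigma=D_u\cup(-D_u)$ has mass $s\le2q(u)\le\eta$. The even function
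$$\mathbf 1_\Sigma+\tfrac{\eta-s}{1-s}\mathbf 1_{\Sigma^c}\tag{3.1}$$
is feasible and covers $D_u$. In the second case, $D_u\cap(-D_u)$ has mass at least $1/2$, so a multiple of its indicator attains $\eta$. Markov's inequality bounds $\Lambda$. ∎

**Lemma 3.3 (Energy needed for gain).** *An allocation with gain at least $\varepsilon>0$ and energy $\mathcal E$ satisfies*
$$\varepsilon\le\Delta\lesssim d\,\mathcal E,\tag{3.2}$$
$$\varepsilon-J_1\lesssim\sqrt{\Delta\mathcal E}+\sqrt{\Lambda\sqrt d\,\mathcal E},\tag{3.3}$$
$$\varepsilon-J_j\lesssim\sqrt{d^{j/2}\Delta\mathcal E}\qquad(j=0,1).\tag{3.4}$$

*Proof.* We have $\Gamma\le\Delta$ and
$$0<\Gamma=2\mathbb E[bD]-a\Delta\le2\|b\|_2\sqrt\Delta-a\Delta.$$
This proves (3.2). On every slice,
$$\mathbb E[eD\mid U]\le\min\{q,\eta+b_0\}\le M_0+|b_0|\mathbf 1\{q>\eta\}.$$
Since $\mathbb P(q>\eta)\le\Delta/\eta$, Cauchy–Schwarz gives (3.4) for $j=0$.

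On slices where $M_1<M_0$, use instead the pointwise inequality
$$eD\le(D-\gamma_0-\gamma_1\cdot G)_++(\gamma_0+\gamma_1\cdot G)e.$$
By (P2), it yields $\mathbb E[eD\mid U]\le M_1+|b_0|+4\|b_1\|$. These slices have mass $\Lambda\lesssim\Delta$. Cauchy–Schwarz now gives (3.3), and hence (3.4) for $j=1$. ∎

**Lemma 3.4 (Mixed allocations).** *For every comparison and all $s,t\ge0$ with $s+t\le1$, some allocation has*
$$\Gamma=s\Delta+tJ_0+(1-s-t)J_1,\qquad \mathcal E_d\lesssim s^2\Delta+\frac{t^2\Lambda}{\sqrt d}+\frac\Delta d.$$

*Proof.* The allocations that satisfy the constraints of $M_j$ on almost every slice form a weakly compact subset of $L^2$. By (P2), the maximum gain on this set is $J_j$. A maximizer $e^j$ is therefore optimal on almost every slice.

Where $q\le\eta/2$, replace $e^1$ by (3.1). Then set $e^0=e^1$ wherever $M_0=M_1$. Neither step changes the gains.

For (3.1), the conditional mean of $|e^j-\eta|$ is at most $4q$. On the remaining slices, the conditional variance is at most $\eta<2q$. Hence $\|e^j-\eta\|_2^2\le4\Delta$. The allocation
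$$e=s(\eta+(1-\eta)D)+te^0+(1-s-t)e^1$$
has the stated gain. It satisfies $\|b\|_2\le2\sqrt\Delta$ and $\|b_0\|_2\le s\sqrt\Delta$. Bessel's inequality gives $\|b_1\|_2\le s\sqrt\Delta+t\sqrt\Lambda$. ∎

**Corollary 3.5 (Uniform upper bounds).** *Always $N(d,\varepsilon)\lesssim d/\varepsilon$. In a comparison with $J_j\le0$, every allocation with gain at least $\varepsilon$ has*
$$1/\mathcal E\lesssim\min\{d^{j/2}/\varepsilon^2,\ d^{1/2+j/4}/\varepsilon\}.$$

*Proof.* The first claim is (3.2). If $J_j\le0$, then (3.4) gives $\varepsilon^2\lesssim d^{j/2}\Delta\mathcal E$. Substitute either $\Delta\le1$ or $\Delta\lesssim d\mathcal E$. ∎

### 3.2 The statistical obstruction

We prove the lower bound in Theorem 3.1. Fix an allocation with gain at least $2\varepsilon/a$ and energy $\mathcal E$. Write $X=(U,Z)$ with $Z\in\mathbb R^{d-k}$, and let $h_0(X)=f(U)$.

Under the null $Q$, the label differs from $h_0$ with probability $\eta$. For a $k$-frame $W$ in $\mathbb R^{d-k}$, let it differ with probability $e(U,W^\top Z)$ under $P_W$. Under $P_W$, the class member $g(A^\top U+B_AW^\top Z)$ beats $h_0$ by $\Gamma(e)$.

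Run an $m$-sample verifier against the honest prover for $Q$, simulating that prover's examples from $Q$. Consider the event that the verifier outputs some $h$ with $\mathbb P(h\ne h_0)\le\varepsilon/a$.

- Under $Q$, excess risk equals $a\,\mathbb P(h\ne h_0)$. Completeness gives the event probability at least $3/4$.
- Under $P_W$, such an output has excess risk at least $\varepsilon/a>\varepsilon$. Soundness gives the event probability at most $1/4$.

The mixture $\mathbb E_WP_W^{\otimes m}$ over uniform $W$ is therefore at total variation distance at least $1/2$ from $Q^{\otimes m}$. Its chi-square divergence is at least $1$.

The one-sample likelihood kernel is
$$\mathcal K(W,W')=\mathbb E_Q\Big[\frac{dP_W}{dQ}\frac{dP_{W'}}{dQ}\Big]=1+\frac{\mathbb E[b(U,W^\top Z)\,b(U,W'^\top Z)]}{\eta(1-\eta)}\ge0.$$
Given $U$, split $b$ into its constant, linear, and higher-order parts. Cross terms vanish. With $r=\|W^\top W'\|_F$, (P4) bounds the numerator by
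$$\|b_0\|_2^2+r\|b_1\|_2^2+r^2\|b\|_2^2\le\mathcal E\max\{1,\sqrt d\,r,dr^2\}\le\mathcal E(1+dr^2).$$
Put $x=m\mathcal E/(\eta(1-\eta))$. If $x\le1/(8k^2)$, then (P4) and $d-k\ge d/2$ give
$$1+\chi^2=\mathbb E\mathcal K^m\le\exp(x)\,(1-4xk^2)^{-1/2}\le\exp(1/8)\sqrt2<2.$$
This contradiction proves the bound. ∎

### 3.3 Certificate construction

We now prove the upper bound. Write $N=N(d,\varepsilon/2)$ and $L=L(\varepsilon)$. If $N=0$, every comparison has $\Delta<\varepsilon/2$, so any class member is correct. Assume $N>0$.

**The message.** The prover sends $h(x)=f(V^\top x)$ and a function $\nu:\mathbb R^d\to[0,1]$. The function $\nu$ is a rate at which correct labels are to be counted as errors. The verifier uses the residual
$$H=\mathbf 1\{Y\ne h(X)\}+\nu(X)\mathbf 1\{Y=h(X)\}-\eta\in[-1,1].$$
Let $e_h(X)=\mathbb P(Y\ne h(X)\mid X)$. Then $\mathbb E[H\mid X]=e'-\eta$, where
$$e'=e_h+(1-e_h)\nu\in[e_h,1].$$
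Replacing $e_h$ by $e'$ can only increase a competitor's gain. A dishonest choice of $\nu$ therefore cannot erase an improvement.

**Nets.** Put $U=V^\top X$ and $Z=(I-VV^\top)X$. By polar decomposition and $d\ge2k$, every frame has the form $VA+WB_A$, where $W$ is a $k$-frame orthogonal to $V$.

Round $g$ to $\mathcal F[\varepsilon/4]$. Round $(A,B_A)$ and $W$ to contained $r_\varepsilon/2$-nets. By (P1), this changes the competitor's risk by at most $\varepsilon/2$. There are $\exp(O_k(L))$ net pairs $(g,A)$ and $\exp(O_k(dL))$ net frames $W$.

**Tests.** For each net pair, the allocations for $(f,g,A)$ with gain at least $\varepsilon/2$ form a closed convex subset of $L^2$. Skip the pair if this set is empty. Otherwise let $\eta+b^*$ minimize the energy on it, with value $\kappa\in[1/N,3]$. The energy is the square of an equivalent Hilbert norm of $b$. Hence the minimizer exists, and every allocation in the set satisfies
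$$\langle b_0,b_0^*\rangle+d^{-1/2}\langle b_1,b_1^*\rangle+d^{-1}\langle b,b^*\rangle\ge\kappa.\tag{3.5}$$
Define three statistics and thresholds:
$$\begin{aligned}
T_0&=\mathbb E[Hb_0^*(U)],&\tau_0&=\kappa/4,\\
T_1&=\|\mathbb E[HZb_1^*(U)^\top]\|_F,&\tau_1&=\sqrt d\,\kappa/(4\sqrt k),\\
T_2&=\max_{W\text{ in the net}}\mathbb E[Hb^*(U,W^\top X)],&\tau_2&=d\kappa/4.
\end{aligned}$$
On examples drawn after the message, the verifier distinguishes $T_i\le\tau_i/4$ from $T_i>\tau_i$. It outputs $h$ if every test passes, and rejects otherwise.

A single batch of size $O_k(NL)$ makes all the tests valid with probability $7/8$:

- The observations for $T_0$ are bounded by $1$ and have second moment at most $\kappa$. By Bernstein's inequality, $O_k(L/\kappa)$ examples suffice.
- For $T_2$ the second moment is at most $d\kappa$. Including the union bound over frames, $O_k(dL/(d\kappa))$ examples suffice.
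- For $T_1$, independence of $U$ and $Z$ gives $\mathbb E(HZ^\top\Xi b_1^*(U))^2\le\|b_1^*\|_2^2\le\sqrt d\,\kappa$ whenever $\|\Xi\|_F=1$. By (P3), $O_k(L/\kappa)$ examples suffice.

**Soundness.** Suppose a net competitor $(g,A,W)$ beats $h$ by at least $\varepsilon/2$. Then the allocation $\mathbb E[e'\mid U,W^\top X]$ has at least that gain, so it satisfies (3.5). The left side of (3.5) is at most
$$T_0+\sqrt{k/d}\,T_1+T_2/d.$$
If valid tests all pass, this is at most $3\kappa/4$, a contradiction. Rounding extends the conclusion to all competitors, with total excess risk at most $\varepsilon$.

**Completeness.** Let $\Psi$ contain, for all tested pairs, the functions
$$\frac{b_0^*(U)}{\sqrt\kappa},\qquad\frac{Z^\top\Xi b_1^*(U)}{d^{1/4}\sqrt\kappa},\qquad\frac{b^*(U,W^\top X)}{\sqrt{d\kappa}}.$$
Here $\Xi$ ranges over a $1/2$-net of the unit Frobenius sphere, and $W$ ranges over the frame net. Each function has $L^2$ norm at most $1$, and $\log|\Psi|=O_k(dL)$. Set $\xi=1/(32\sqrt{kN})$. If $\mathbb E[H\psi]\le\xi$ for all $\psi\in\Psi$, then every $T_i\le\tau_i/4$.

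The honest prover first uses (P1) to learn $h$ with $\mathbb P(h\ne h_*)\le\xi^2/16$. The Massart condition then gives $\|(e_h-\eta)_+\|_2\le\xi/4$. For the analysis, let $\nu^*=(\eta-e_h)/(1-e_h)$ where $e_h<\eta$, and $\nu^*=0$ elsewhere. Then
$$e'-\eta=(1-e_h)(\nu-\nu^*)+(e_h-\eta)_+.$$
Start from $\nu=0$. In each round, estimate every $\mathbb E[H\psi]$ within $\xi/4$ on fresh examples. Stop if all estimates are at most $3\xi/4$. Otherwise choose a violating $\psi$, and replace $\nu$ by $\nu-\xi\psi/4$, clipped to $[0,1]$.

If the estimates are accurate, a violating $\psi$ has $\mathbb E[(1-e_h)(\nu-\nu^*)\psi]\ge\xi/4$. The update thus lowers the potential
$$\mathbb E[(1-e_h)(\nu-\nu^*)^2]\in[0,1]$$
by at least $\xi^2/8-\xi^2/16=\xi^2/16$. At most $16/\xi^2$ updates occur. The prover imposes this cap and describes $\nu$ by its list of updates.

With median-of-means estimates, $O(\xi^{-2}\log(|\Psi|/\xi))$ examples per round make all rounds accurate with probability $15/16$. The three failure probabilities sum to $1/4$. Since $N\lesssim d/\varepsilon$, the prover's budget is polynomial for regular families. This completes the proof of Theorem 3.1. ∎

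## 4 Halfspaces at Critical Noise

Take $\mathcal F=\{\operatorname{sign}\}$ and $A=\cos\theta$, so that $\Delta=\theta/\pi$. Let $F_j(u)$ be the value of $2M_j-q$ for the disagreement set $\{G<-u\}$. Then $|F_j|\le\overline\Phi$, and for acute $\theta$,
$$J_j=2\tan\theta\int_0^\infty\varphi(u\tan\theta)F_j(u)\,du.\tag{4.1}$$
We need two facts from [Che26, Section 3.1, Theorem D.2, Lemma D.3].

- The integral $I_j=\int_0^\infty F_j$ has the sign of $\eta-\eta_j$. Here $\eta_0=\eta_c=\overline\Phi(\sqrt{2\log2})$, and $\eta_1=\eta_\dagger$ lies in $(\eta_c,1/4)$.
- For $\eta<1/4$, the function $F_j$ is negative before some $u_j>0$ and positive after it. For $j=0$ this is immediate from $M_0=\min\{\eta,\overline\Phi(u)\}$.

**Theorem 4.1 (Five halfspace phases).** *Fix $0<\eta<1/2$. For all $d\ge2$ and all $\varepsilon$ below a constant depending on $\eta$, the cost of homogeneous halfspaces is at least a constant times the rate below, and at most $O(\log(2/\varepsilon))$ times that rate.*

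| Noise allowance | Rate |
|---|---|
| $\eta<\eta_c$ | $1/\varepsilon$ |
| $\eta=\eta_c$ | $\min\{d^{1/4}/\varepsilon,\ \varepsilon^{-5/3}\}$ |
| $\eta_c<\eta<\eta_\dagger$ | $\sqrt d/\varepsilon$ |
| $\eta=\eta_\dagger$ | $\min\{d^{3/4}/\varepsilon,\ \sqrt d\,\varepsilon^{-5/3}\}$ |
| $\eta>\eta_\dagger$ | $d/\varepsilon$ |

*Moreover, let $\eta=\eta_j-\lambda$, where $\lambda\ge0$ and $\varepsilon$ are below a small absolute constant. Then the same bounds hold, with absolute constants, for the rate*
$$\frac{d^{j/2}}{\varepsilon\,(\lambda+d^{-1/4}+\varepsilon^{2/3})}.\tag{4.2}$$

**Lemma 4.2 (Cubic margin).** *If $\eta<\eta_j$, then $J_j\le-c\Delta$ at all angles. If $\eta=\eta_j$, then $-J_j\asymp\Delta^3$ at all angles. If $\eta>\eta_j$, then $J_j\ge c\Delta$ at small angles.*

*Proof.* The last claim follows from (4.1) by dominated convergence. For $\eta\le\eta_j$ and $\tau=\tan\theta$, the single sign change gives
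$$\frac{J_j}{2\tau}=\varphi(u_j\tau)I_j-\int_0^\infty|\varphi(u\tau)-\varphi(u_j\tau)|\,|F_j(u)|\,du.$$
Let $\bar\theta=\pi(\eta+1/4)<\pi/2$. For $\theta\le\bar\theta$, the mean value theorem shows that the density difference equals $\frac12\tau^2|u^2-u_j^2|$ times a number between $\varphi(\max\{u,u_j\}\tan\bar\theta)$ and $\varphi(0)$. The integral is therefore $\Theta(\tau^2)$. For $\theta\ge\bar\theta$, use $-1\le J_j\le2\eta-\Delta\le\eta-1/4$. ∎

*Proof of Theorem 4.1.* By Theorem 3.1, it suffices to compute $N$ up to constants. Write $J_{-1}=\Delta$.

*Noncritical noise.* If $\eta<\eta_j$, then Lemma 4.2 and (3.4) give
$$\mathcal E\gtrsim\Delta/d^{j/2}\ge\varepsilon/d^{j/2}.\tag{4.3}$$
By (3.2), the same inequality holds with $j=2$ at every noise level. This proves the three noncritical upper bounds.

For the lower bounds, apply Lemma 3.4 at an angle with $\Delta\asymp\varepsilon$. Put all the weight on $J_{-1}$, $J_0$, or $J_1$, respectively. The energies are $O(\varepsilon)$, $O(\varepsilon/\sqrt d)$, and $O(\varepsilon/d)$.

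*Critical and near-critical noise.* Let $\eta=\eta_j-\lambda$. Lemma 4.2 and (2.1) give $-J_j\asymp\lambda\Delta+\Delta^3$, uniformly for small $\lambda$. By monotonicity in $\eta$, two further bounds are uniform in $\lambda$: inequality (4.3) with index $j+1$, and $J_{j-1}\ge c\Delta$ at small angles.

Every allocation with gain at least $\varepsilon$ thus satisfies
$$d^{j/2}\mathcal E\gtrsim\frac{(\varepsilon+\lambda\Delta+\Delta^3)^2}{\Delta}\ge\max\Big\{\frac{\varepsilon^2}\Delta,\ \varepsilon\lambda,\ \varepsilon^{5/3}\Big\},\qquad d^{j/2}\mathcal E\gtrsim\frac\Delta{\sqrt d}.$$
The geometric mean of $\varepsilon^2/\Delta$ and $\Delta/\sqrt d$ is $\varepsilon d^{-1/4}$. Hence $N$ is at most a constant times (4.2).

Conversely, put $x=\max\{d^{-1/4},C\lambda,C\varepsilon^{2/3}\}$ for a large absolute $C$. For small $\lambda$ and $\varepsilon$ we have $x\le1$. Choose the angle with $\Delta=2\varepsilon/(cx)=O(\varepsilon^{1/3})$. In Lemma 3.4, put weight $x$ on $J_{j-1}$ and weight $1-x$ on $J_j$. The gain is at least
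$$2\varepsilon-O(\lambda\Delta+\Delta^3)\ge2\varepsilon-O(\varepsilon/C)\ge\varepsilon.$$
The energy is $O(d^{-j/2}\Delta(x^2+d^{-1/2}))=O(d^{-j/2}\varepsilon x)$. This proves (4.2). Setting $\lambda=0$ gives the two critical rows. ∎

## 5 The Exponent Spectrum

Halfspaces realize the exponents $0,1/4,1/2,3/4,1$. To prove Theorem 1.1, it remains to exclude the gaps and to realize the interval $(1/2,3/4)$.

### 5.1 Forbidden exponents

A comparison has no ambient dimension of its own. One that is hard in dimension $d$ can therefore be reused in other dimensions, and this constrains the possible power laws.

**Theorem 5.1 (Gaps).** *If a regular family satisfies (1.1), then $\alpha\in\{0,1/4\}\cup[1/2,3/4]\cup\{1\}$. For a fixed regular family, at most one noise allowance has exponent $1/4$, and at most one has an exponent in $(1/2,3/4]$.*

*Proof.* By Theorem 3.1, $N$ also satisfies (1.1), after increasing $B$. Since $N$ is nondecreasing in $d$ and $N\lesssim d/\varepsilon$, we have $0\le\alpha\le1$.

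Suppose $j/2<\alpha<(j+1)/2$ for some $j\in\{0,1\}$. Fix a large integer $r$, set $\varepsilon=d^{-rB-2}$, and let $d\to\infty$. Choose a comparison and an allocation within a factor two of $N(d,\varepsilon)$. By (3.2),
$$\mathcal E=\varepsilon d^{-\alpha+o(1)},\qquad\varepsilon\le\Delta\le\varepsilon d^{1-\alpha+o(1)}.\tag{5.1}$$

*Moving to a larger dimension.* If $J_j\ge\varepsilon/2$, then Lemma 3.4 with all weight on $J_j$ gives
$$N(d^r,\varepsilon/2)\gtrsim d^{r(j+1)/2}/\Delta.$$
If this happened for infinitely many $d$, it would force $\alpha\ge(j+1)/2-1/r$, which is false for large $r$. So $J_j<\varepsilon/2$ for all large $d$, and (3.4) gives
$$\Delta\ge\varepsilon d^{\alpha-j/2-o(1)}.\tag{5.2}$$
For $j=1$, comparing (5.1) with (5.2) yields $\alpha\le3/4$.

*Moving to a smaller dimension.* Now let $j=0$. For $i\in\{0,1\}$, equations (3.4), (5.1), and (5.2) give
$$J_i/\Delta\ge-d^{\,i/4-\alpha+o(1)}.$$
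Suppose $\alpha>i/4$. Put $d'=\lceil d^{\alpha-i/4}\rceil$ and $s=d'^{-(i+1)/4}$. Then $J_i\ge-s\Delta/2$ for large $d$.

In Lemma 3.4, put weight $s$ on $\Delta$ and weight $1-s$ on $J_i$. The gain is at least $\varepsilon'=s\Delta/2$. The energy in dimension $d'$ is $O(s^2\Delta)=O(s\varepsilon')$. Thus
$$N(d',\varepsilon')\gtrsim d'^{(i+1)/4}/\varepsilon'.$$
Also $\varepsilon'\le d'^{-B}$ and $\log(1/\varepsilon')=O(\log d')$. Hence $\alpha\ge(i+1)/4$. Taking $i=0$ shows that $\alpha\ge1/4$. Taking $i=1$ rules out $1/4<\alpha<1/2$.

*Changing the noise.* By (3.4), $\Delta\ge\varepsilon$, and $\alpha>j/2$, the chosen comparisons have $J_j\ge-o(\Delta)$. At any fixed $\eta'>\eta$, (2.1) then gives $J_j(\eta')\ge c\Delta$. By Lemma 3.4, the program at noise $\eta'$ satisfies
$$N(d,c\Delta)\gtrsim d^{(j+1)/2}/\Delta.$$
We may take $r$ large enough that $c\Delta$ is below any prescribed inverse power of $d$. Any exponent at $\eta'$ is therefore at least $(j+1)/2$. ∎

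### 5.2 A continuum of exponents

**Theorem 5.2 (Realization).** *There is an absolute $\eta_*>0$ such that the following hold for every fixed $0<\eta\le\eta_*$.*

1. *For each $\alpha\in(1/2,3/4)$, some regular rank-one family with $J_1\le0$ everywhere satisfies (1.1) with exponent $\alpha$ and $B=1$.*
2. *Some regular rank-one family with $J_0\le0$ everywhere satisfies (1.1) with exponent $1/2$ and $B=1$.*

The rules are halfspaces with a small window of stripes added. The stripes let us control three quantities separately: the disagreement, the mass of slices on which first moments matter, and the margin. Appendix A proves the following.

**Proposition 5.3 (Striped families).** *There is an absolute $\eta_*>0$ such that each $0<\eta\le\eta_*$ admits constants $K,\rho_0>0$ with the following property. Fix $j\in\{0,1\}$ and countably many triples $(\sigma,\rho,z)$ with*
$$0<\rho^2\le\sigma\le\rho/K^2,\qquad0\le z\le\sigma,\qquad\textstyle\sum\rho\le\rho_0.$$
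*Then there is a rank-one family, consisting of $\operatorname{sign}$ and one rule per triple, for which the following hold with constants depending only on $\eta$.*

1. *The rule of each triple is within disagreement $2\rho$ of $\operatorname{sign}$, and the family has modulus $\omega(r)\lesssim\sqrt r$.*
2. *Every comparison with $J_0>0$ satisfies $J_j\le-z$, $\Lambda\lesssim\sigma$, and $\Delta\gtrsim\rho$ for some triple.*
3. *For every triple, some comparison has $J_j=-z$, $J_0-J_1\gtrsim\sigma$, $\Lambda\lesssim\sigma$, and $\Delta\asymp\rho$.*

*Proof of Theorem 5.2, part 1.* Write $\alpha=\frac12+\frac1{4+2\zeta}$ with $\zeta>0$, and take $j=1$. For all powers of two $v\le v_0$ and $\sigma\le v^{2\zeta}$, use the triple
$$(\sigma,\rho,z)=(\sigma,\ \sigma v^{-\zeta},\ v\sigma).$$
For each $v$, the values of $\rho$ sum to at most $2v^\zeta$. The hypotheses of Proposition 5.3 therefore hold for small $v_0$. Only $O(\log^2(2/s))$ triples have $\rho>s$, so the family is regular. Property 2 gives $J_1\le0$ everywhere.

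Put $x_*=d^{-1/(4+2\zeta)}$, so that
$$x_*/\sqrt d=x_*^{-1-\zeta}/d=d^{-\alpha}.\tag{5.3}$$

*Upper bound.* Consider an allocation with gain at least $\varepsilon$. If $J_0\le0$, Corollary 3.5 gives $\mathcal E\gtrsim\varepsilon/\sqrt d$. Otherwise, property 2 together with (3.2) and (3.3) gives
$$\varepsilon+v\sigma\lesssim\sqrt d\,\mathcal E+\sqrt{\sigma\sqrt d\,\mathcal E}.$$
If the first term on the right is the larger, then again $\mathcal E\gtrsim\varepsilon/\sqrt d$. If not, put $x=v+\varepsilon/\sigma$. Since $x\ge v$ and $\sigma x\ge\varepsilon$,
$$\mathcal E\gtrsim\frac{\sigma x^2}{\sqrt d}\ge\frac{\varepsilon x}{\sqrt d},\qquad\mathcal E\gtrsim\frac\rho d\ge\frac{\varepsilon x^{-1-\zeta}}d.$$
The first bound increases with $x$ and the second decreases. By (5.3), one of them is at least $\varepsilon d^{-\alpha}$. Thus $N\lesssim d^\alpha/\varepsilon$ in all cases.

*Lower bound.* Let $\varepsilon\le2/(ad)$, with $d$ large. Choose powers of two $v\in[x_*,2x_*)$ and $\sigma\in[\varepsilon/v,2\varepsilon/v)$. This triple is on the list, because $(1+2\zeta)/(4+2\zeta)<1$.

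Take the comparison from property 3. Apply Lemma 3.4 with $s=0$ and $t=2v\sigma/(J_0-J_1)=O(v)$, which is at most $1$ for large $d$. The gain is $v\sigma\ge\varepsilon$. By (5.3), the energy is
$$O(v^2\sigma/\sqrt d+\sigma v^{-\zeta}/d)=O(\varepsilon d^{-\alpha}).$$
Theorem 3.1 converts both estimates into bounds on $m^*$.

*Part 2.* Take $j=0$ and the triples $(\rho^2,\rho,0)$, where $\rho$ ranges over all sufficiently small powers of two. The family is regular, and property 2 forces $J_0\le0$ everywhere. Corollary 3.5 gives the upper bound.

For $\varepsilon\le2/(ad)$ and large $d$, take a comparison from property 3 with $\Delta\ge\varepsilon\sqrt d$ and $\rho\asymp\varepsilon\sqrt d\lesssim d^{-1/2}$. Apply Lemma 3.4 with $s=d^{-1/2}$ and $t=1-s$. The gain is at least $\varepsilon$, and the energy is $O(\rho/d+\rho^2/\sqrt d)=O(\varepsilon/\sqrt d)$. ∎

Theorems 4.1, 5.1, and 5.2 together prove Theorem 1.1.

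## 6 Conclusion

At fixed accuracy, only the signs of $J_0$ and $J_1$ affect the dimension exponent. At high accuracy, the cost of slightly violating their constraints also matters. For regular families this adds exactly the exponents $1/4$ and $(1/2,3/4]$ to the possible inverse-linear rates. Whether the logarithm in Theorem 4.1 can be removed remains open, as does the optimal prover sample count at the critical noise rates.

## A Striped rules

This appendix proves Proposition 5.3. Write $U'=U\cos\theta+G\sin\theta$, so that $(U,U')$ is exchangeable. Let $\mu$ be the standard Gaussian measure.

Constants are chosen in the following order. The constants $C_0$, $C_1$, and $\eta_*\le1/100$ are absolute. Given $\eta\le\eta_*$, we choose $c_1$ small, then the integer $K$ large, and finally $\rho_0$ small. In Sections A.1–A.3 we assume $\theta\le1/10$.

### A.1 The rules and two estimates

For a triple $(\sigma,\rho,z)$, form an interval $I\subset[-2,-1]$ from two adjacent parts:

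- a *coarse part*, consisting of $K$ periods of length $\sigma$;
- a *fine part*, consisting of $n=\lceil K\rho/\sigma\rceil$ periods of length $\sigma/K$.

Then $\rho\le|I|\le2\rho$. Let $S$ consist of the first $p$-fraction of every period, where $p\in[1.9\eta,2.1\eta]$ will be tuned. The rule $g$ equals $+1$ on $(0,\infty)\cup S$ and $-1$ elsewhere. The Gaussian density varies by a factor $1+O(\sigma)$ within a period, so
$$\mu(S)=p\,\mu(I)(1+O(\sigma)).\tag{A.1}$$
Place the windows so that the concentric intervals of length $21|I|$ are disjoint subsets of $[-2,-1]$. This is possible because $\sum\rho\le\rho_0$.

**Crossings.** For $|y|\le2$, let $q_y(u)$ be the probability, given $U=u$, that $y$ lies between $U$ and $U'$. Then $q_y(u)\le\overline\Phi(|u-y|\cot\theta-1)$. Integrating, and using $\min\{\eta,q\}\le\sqrt{\eta q}$, gives
$$\mathbb E\sqrt{q_y(U)}\le C_0\theta,\qquad\mathbb E\min\{\eta,q_y(U)\}\le C_0\sqrt\eta\,\theta.\tag{A.2}$$
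For $u\le-1$ we also have
$$\mathbb P(U'>0\mid U=u)\le\overline\Phi(\cot\theta)\le\theta/100.\tag{A.3}$$

**Averaging.** Suppose a set $\Sigma$ has period $\ell$ and density $p$. Then $\mathbf 1_\Sigma-p$ has a primitive bounded by $p\ell$. For integrable $\psi$ with total variation $\operatorname{TV}(\psi)$, integration by parts gives
$$\Big|\int(\mathbf 1_\Sigma-p)\psi\Big|\le p\ell\operatorname{TV}(\psi).\tag{A.4}$$

### A.2 The halfspace against one striped rule

Take anchor $\operatorname{sign}$ and competitor $g$. Their disagreement is
$$\Delta=\theta/\pi+\mu(S)-2\,\mathbb P(U>0,\ U'\in S).$$
By (A.3) and exchangeability, the last probability is at most $\theta/100$.

If $U\notin I$, disagreement requires crossing $0$ or an endpoint of $I$. By (A.2), for small $\eta_*$,
$$\mathbb E[M_0;\,U\notin I]\le3C_0\sqrt\eta\,\theta\le\theta/100.\tag{A.5}$$
Put $\beta=2\eta\mu(I)-\mu(S)$ and $\delta_i=2\mathbb E[\eta-M_i;\,U\in I]\ge0$. For $i=0,1$, we obtain
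$$\beta-\delta_i-\theta/3\le J_i(\theta)\le\beta-\delta_i-\theta/4.\tag{A.6}$$

**Blurred stripes.** Let $u$ lie in a part with period $\ell$, at distance at least $2\theta$ from the ends of that part. We claim that $M_1(u)=\eta$ whenever $\theta\ge C_1\ell$, for a large absolute $C_1$.

For $|G|\le1$, the point $U'$ stays in the same part. On this range, $D$ is periodic in $G$ with period at most $2/C_1$. By (A.4), the two sets $\{D=1,\ 0<\pm G\le1\}$ have masses
$$p\,(\Phi(1)-\tfrac12)(1+O(1/C_1))$$
and first moments
$$\pm p\,(\varphi(0)-\varphi(1))(1+O(1/C_1)).$$
Scale down one of the two indicators so that the moments cancel. The total mass remains at least $0.6p>\eta$. Scaling the sum to mass $\eta$ proves the claim.

At $\theta=C_1\sigma$, the claim covers all of $I$ except a set of length $8\theta$. Hence $\delta_1\le\theta/2$ at this angle, and
$$J_1(C_1\sigma)\ge\beta-C_1\sigma.\tag{A.7}$$

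**Locating the best angle.** Choose $c_1\le1$ with $2\overline\Phi(1/(10c_1))\le\eta/2$. Let $\theta\le c_1\sigma$, and let $u$ lie in the middle half of a coarse period. Then $u$ is at distance at least $\sigma/5$ from $S$, and $|u|(1-\cos\theta)\le\sigma/10$. Thus $q(u)\le\eta/2$. For large $K$,
$$\delta_0\ge\eta\varphi(2)K\sigma/2\ge2C_1\sigma.$$
If instead $\theta\ge8C_1\sigma$, then $\theta/4\ge2C_1\sigma$. In both cases (A.6) and (A.7) give
$$J_0(\theta)\le\beta-2C_1\sigma<J_1(C_1\sigma)\qquad\text{for }\theta\notin[c_1\sigma,8C_1\sigma].\tag{A.8}$$
So the maximum of $J_j$ over $[0,1/10]$ is attained in $[c_1\sigma,8C_1\sigma]$, and its value lies in $[\beta-C_1\sigma,\beta]$.

**Tuning.** By (A.1) and $\rho\ge K^2\sigma$, we have $\beta>C_1\sigma$ at $p=1.9\eta$, and $\beta<-\sigma$ at $p=2.1\eta$. By (P2), the maximum of $J_j$ is continuous in $p$. Choose $p$ so that this maximum equals $-z$. Then (A.8) gives $J_0<0$ outside $[c_1\sigma,8C_1\sigma]$.

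**Inside this range of angles.** Here $\Delta\asymp\rho$. If $K\ge C_1/c_1$, the fine stripes are blurred throughout the range. A slice with $M_1<M_0$ must therefore be of one of three kinds:

- it lies in the coarse part;
- it lies in the fine part, within $2\theta$ of an end;
- it lies outside $I$ and has $q>\eta/2$.

Using (A.5) for the third kind, we get $\Lambda\le K\sigma+4\theta+\theta/\eta\lesssim\sigma$.

Now let $0<u<\tan\theta$. The disagreement set contains $\{-2\le G\le-1\}$ and is contained in $\{G<0\}$. Thus $M_0(u)=\eta$, while $M_1(u)$ is at most the first-moment value $\eta^-$ of $\{G<0\}$. That value is attained, and a nonzero allocation supported on $G<0$ cannot have zero first moment. So $\eta^-<\eta$, and
$$J_0-J_1\ge2(\eta-\eta^-)\,\mathbb P(0<U<\tan\theta)\gtrsim\sigma.$$
This proves property 3, and it proves property 2 for these comparisons.

### A.3 A striped rule against itself

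We show that $J_0\le0$ when both rules equal $g$. Write $\Delta_g(\theta)$ for their disagreement, and $w=p\sigma/K$ for the width of a fine stripe.

First let $\theta\ge100w$. By (A.4), for every value of $U$, the point $U'$ lands in a fine stripe with probability at most $p+w/\theta\le0.05$. For large $K$, the coarse stripes have mass at most $0.05\mu(S)$. Together with (A.3), this gives
$$\mathbb P(U\in S,\ g(U')=-1)\ge0.8\mu(S),\qquad\mathbb P(U>0,\ g(U')=-1)\ge\theta/8.$$
By exchangeability, $\Delta_g(\theta)\ge1.6\mu(S)+\theta/4$. The bound (A.5) still applies, so
$$2\mathbb EM_0\le2\eta\mu(I)+\theta/50\le1.1\mu(S)+\theta/50<\Delta_g(\theta).$$

Now let $0<\theta<100w$, and put $r=\lceil100w/\theta\rceil\le200w/\theta$. Apply the triangle inequality along $r$ equal planar rotations, as in [KO12]. Since $\mu(S)\ge\varphi(2)nw$,
$$\Delta_g(\theta)\ge\Delta_g(r\theta)/r\ge\varphi(2)\,n\theta/125.$$
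The rule has at most $5n$ sign changes, so (A.2) gives $2\mathbb EM_0\le10C_0\sqrt\eta\,n\theta$. For small absolute $\eta_*$, this is less than $\Delta_g(\theta)$. At $\theta=0$ there is no disagreement.

### A.4 The remaining comparisons

For $\theta\ge1/10$, any two rules have $\Delta\ge1/(10\pi)-4\rho_0\ge2\eta$, so $J_0\le0$. Assume from now on that $\theta\le1/10$. If both rules are $\operatorname{sign}$, then (A.2) gives $J_0\le2C_0\sqrt\eta\,\theta-\theta/\pi\le0$.

It remains to treat a striped anchor, with stripe set $S'$, against a different competitor $g$. Start from the comparison with anchor $\operatorname{sign}$, competitor $g$, and the same angle. Changing the anchor complements the disagreement set on the slices $u\in S'$ and changes nothing else.

We claim that these slices had $q(u)\le1/4$ before the change. Crossing zero is controlled by (A.3). If $g$ has a window $I$, then $u$ is at distance at least $10|I|$ from it, and there are two cases.

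- If $\sin\theta\ge4|I|$, then $U'$ lands in $I$ with probability at most $\varphi(0)/4<1/8$.
- Otherwise $|u|(1-\cos\theta)\le32|I|^2\le|I|$, and the probability is at most $\overline\Phi(2)<1/8$.

This proves the claim. Before the change, each such slice contributed $2M_i-q\ge-1/4$ to $J_i$. After it, the slice has $q\ge3/4$, so it contributes at most $2\eta-3/4\le-1/4$. It also has $M_0=M_1$, by Lemma 3.2. Therefore $J_0$, $J_1$, and $\Lambda$ do not increase, and $\Delta$ does not decrease. Property 2 follows.

For property 1, each rule differs from $\operatorname{sign}$ on mass at most $2\rho$. Since $\sigma\ge\rho^2$, it has $O(1/\rho)$ sign changes. By (A.2),
$$\Delta_g(\theta)\lesssim\min\{\theta+\rho,\ \theta/\rho\}\lesssim\sqrt\theta.$$
The bound $\Delta_g(\theta)\lesssim\sqrt\theta$ is trivial for $\theta\ge1/10$. The angle between unit vectors is at most $\pi/2$ times their distance, so $\omega(r)\lesssim\sqrt r$. ∎
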